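\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\bk}{\bar{k}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

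\title{On Near-Optimal Learning of\\ Exponential Family Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study the estimation of the natural parameter of a $k$-parameter minimal truncated exponential family whose parameter has norm at most $r$ and whose statistic has dual norm at most $d$. For the standard norms, Shah, Shah, and Wornell attain $\ell_2$-error $\alpha$ from $O(k^2\log k/\alpha^2)$ samples. Their constant grows as $e^{8rd}/\lambda^2$, where $\lambda$ is the least eigenvalue of the autocorrelation matrix of the centered statistic. Let $B=\max\{1,rd\}$ and $\epsilon=\alpha\sqrt\lambda\le1$. We give an estimator, computed by two convex programs, that attains error $\alpha$ with probability $1-\delta$ from
\[
O\bigg(\frac{B^2k+e^{2B}\log(1/\delta)}{\epsilon^2}+\frac{e^{2B}k}{\epsilon}\bigg)
\]
samples, for every norm. We prove that the first fraction is optimal up to a universal constant, and the second up to a factor of order $\log^2k$. The estimator evaluates the statistic $O(e^{2B}(k+\log(1/\delta))/\epsilon^2)$ times, which we prove optimal among black-box methods. It is also asymptotically efficient.
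\end{abstract}

\section{Introduction}

Let $\cX$ be a bounded subset of a Euclidean space and let $U$ be the uniform distribution on $\cX$. A \emph{truncated exponential family} consists of the distributions $P_\theta$ whose densities with respect to $U$ are
\begin{equation}\label{eq:family}
p_\theta(x)=\exp\big(\ip{\theta}{\Phi(x)}-A(\theta)\big),\qquad A(\theta)=\log\E_U\big[e^{\ip{\theta}{\Phi}}\big].
\end{equation}
Here $\theta\in\R^k$ is the natural parameter and $\Phi:\cX\to\R^k$ is the natural statistic. The family is \emph{minimal} if $\ip{u}{\Phi}$ is almost everywhere constant only for $u=0$. A $k_1\times k_2$ matrix parameter is covered by taking $k=k_1k_2$, and the $\ell_2$ norm is then the Frobenius norm.

The likelihood involves the integral $A(\theta)$. To avoid it, \citet{SSW21,SSW23} estimate the true parameter $\theta^*$ from i.i.d.\ samples $x_1,\dots,x_n$ by minimizing
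\begin{equation}\label{eq:ssw}
\cL_n(\theta)=\frac1n\sum_{i=1}^n\exp\big(-\ip{\theta}{\bPhi(x_i)}\big),\qquad \bPhi=\Phi-\E_U[\Phi].
\end{equation}
They assume that a norm of $\theta^*$ is at most $r$, that the dual norm of $\Phi$ is at most $d$, that the entries of $\Phi$ are bounded, and that $\E_{\theta^*}[\bPhi\bPhi^T]\succeq\lambda\,\Id$. Their sample size and running time are polynomial in $k$ and $e^{rd}$. They prove no lower bound, and they ask whether a tractable estimator can also be asymptotically efficient. This leads to the question studied here: \emph{how many samples, and how much computation, does learning such a family require?}

\subsection{Contributions}

Throughout, $\alpha$ is the target error, $\delta$ is the failure probability, and
\[
B=\max\{1,rd\},\qquad W=e^{2B},\qquad \epsilon=\min\{1,\alpha\sqrt\lambda\},\qquad t=\log(6/\delta).
\]
Our results fall into two groups.

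\subsubsection{Estimator: Tractability, Efficiency, Finite Sample Guarantees}

We use the minimum \emph{value} of a version of \eqref{eq:ssw}, and discard its minimizer. This value estimates the scalar $\E_U[\log p_{\theta^*}]$. We then minimize a damped Monte Carlo likelihood, built from $m$ simulated uniform points, with a penalty that ties this scalar to its estimate. The error is at most $\alpha$ with probability $1-\delta$ once
\begin{equation}\label{eq:headline}
n\ge C\bigg(\frac{B^2k+Wt}{\epsilon^2}+\frac{Wk}{\epsilon}\bigg)\qquad\text{and}\qquad m\ge C\,\frac{W(k+t)}{\epsilon^2},
\end{equation}
where $C$ is universal (Theorem~\ref{thm:finite} and Corollary~\ref{cor:main}). In the coefficient of $\epsilon^{-2}$ in the sample size, the exponential factor is added to the dimension instead of multiplying it. If $\lambda$ also bounds the Fisher information from below, then $O(B^2(k+t)/\epsilon^2)$ samples suffice, with no exponential factor. The same estimator attains the Cram\'er--Rao covariance in the limit (Theorem~\ref{thm:normal}).

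\subsubsection{Lower Bounds on Samples and on Evaluations}

No estimator can improve on the terms $B^2k/\epsilon^2$ and $Wt/\epsilon^2$ in \eqref{eq:headline} by more than a constant, or on $Wk/\epsilon$ by more than a factor of order $\log^2k$ (Theorem~\ref{thm:lower}). In particular, for bounded $rd$ the minimax sample complexity is
\[
\Theta\big((k+\log(1/\delta))/(\lambda\alpha^2)\big).
\]
Moreover, every estimator that accesses $\Phi$ as a black box needs $\Omega(W(k+t)/\epsilon^2)$ values of $\Phi$ (Theorem~\ref{thm:queries}). This matches the total $n+m$ in \eqref{eq:headline}.

\subsection{Comparison with the earlier guarantee}

The proof of the finite sample theorem of \citet{SSW23} requires
\begin{equation}\label{eq:old}
n\gtrsim\bigg(\frac{\phi_{\max}^4\gamma^4}{\lambda^2}+\frac{\phi_{\max}^2\,g^2\Psi^2\,B^2W^4}{\lambda^2\alpha^2}\bigg)\log\frac k\delta .
\end{equation}
Here $\phi_{\max}$ bounds the entries of $\Phi$. With $\cR$ the norm on the parameter, $\gamma$, $g$, and $\Psi$ are the largest values of $\|u\|_1/\|u\|_2$, $\cR^*(u)/\|u\|_\infty$, and $\cR(u)/\|u\|_2$.

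Taking $u=(1,\dots,1)$ shows that $\gamma^2=k$ and $g^2\Psi^2\ge k$. Also $\lambda\le4\phi_{\max}^2$. So for $\alpha\sqrt\lambda\le1$, even the most favorable case of \eqref{eq:old} asks for order
\[
\big(k^2+B^2W^4k/\epsilon^2\big)\log(k/\delta)
\]
samples. The bound \eqref{eq:headline} removes the term $k^2$, the factor $\log k$, the ratio $\phi_{\max}^2/\lambda$, and the factors that depend on the norm. It also replaces $B^2W^4k$ by $B^2k+W$ in the leading term. This last gain requires a different estimator: on a product family, the limiting variance of the minimizer of \eqref{eq:ssw} is of order $Wk$ (Proposition~\ref{prop:trace}).

Unlike \eqref{eq:ssw}, our loss uses uniform draws from $\cX$. These are easy to generate for the boxes and balls considered by \citet{SSW23}. Even with the draws counted, $n+m$ is of smaller order than \eqref{eq:old}.

\subsection{Related Works}

\noindent{\bf Learning bounded exponential families.}
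The loss \eqref{eq:ssw} extends interaction screening \citep{VMLC16}. \citet{SSW21} obtained a sample size of order $\alpha^{-4}$, and \citet{SSW23} improved it to \eqref{eq:old}. The closest later work is that of \citet{RSW25}, who identify \eqref{eq:ssw} as a form of noise-contrastive estimation (NCE) and analyze many other NCE losses. Their bounds have the shape of \eqref{eq:old}, including the factors $\gamma^4$, $g^2\Psi^2$, and $\lambda^{-2}$.

\medskip\noindent{\bf Monte Carlo likelihood and NCE.}
Our two losses, without the penalty, belong to the family of \citet{PGH10}. The second interpolates between the Monte Carlo likelihood \citep{Geyer94} and the exponential loss of \citet{LRRR22}. Using the optimal value of a convex risk to estimate a divergence is an idea of \citet{NWJ10}. Monte Carlo likelihood and NCE are known to be asymptotically efficient when $m/n\to\infty$ \citep{MNPR14,RC18}. Theorem~\ref{thm:normal} shows that our modifications preserve this property. \citet{LPSR23} prove exponential lower bounds for NCE with Gaussian noise, whereas our lower bounds are not tied to a loss.

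\medskip\noindent{\bf Likelihood and score-based methods.}
Rates of order $k/n$ for the exact likelihood are known under further moment or norm-equivalence conditions \citep{BS91,KSST10,OB21}. \citet{LWZ23} and \citet{KKT25} learn a tractable family truncated to a set given by an oracle, at a cost governed by the mass of that set. For polynomial statistics, score matching has polynomial guarantees \citep{PRSLMR23,SJMVL26}. These exploit the structure of $\Phi$, so they do not conflict with Theorem~\ref{thm:queries}.

\medskip\noindent{\bf Proof techniques.}
Our uniform deviation bound combines the volume-shrinking argument of \citet{BK99} and \citet{HAK07} with localized exponential moments, in the spirit of \citet{AC11}. The lower bound for the term $Wk/\epsilon$ adapts the moment-matching method from entropy estimation \citep{VV11,JVHW15,WY16}.

\subsection{Useful notations}

We write $P=P_{\theta^*}$ and $p=p_{\theta^*}$. For a matrix $M\succeq0$, let $\|u\|_M=(u^TMu)^{1/2}$. The dual of a norm $\cR$ is $\cR^*$, the standard basis vectors are $e_j$, and $z_+=\max\{z,0\}$. Total variation distance and Kullback--Leibler divergence are abbreviated TV and KL. The symbols $C$ and $c_0$ denote positive universal constants.

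\subsection{Outline}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:loss} defines the estimator. Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} discusses their scope. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We consider a minimal family \eqref{eq:family} under three of the four assumptions of \citet{SSW23}. Their bound $\phi_{\max}$ is not needed.

\subsection{Natural parameter $\theta$}

\begin{assumption}[Bounded norm]\label{as:par}
For a known norm $\cR$ and a known $r>0$, the parameter $\theta^*$ lies in $\Lambda=\{\theta:\cR(\theta)\le r\}$.
\end{assumption}

\subsection{Natural statistic $\Phi$}

\begin{assumption}[Bounded dual norm]\label{as:stat}
For a known $d$, we have $\cR^*(\Phi(x))\le d$ for all $x\in\cX$.
\end{assumption}

Let $H(\theta)=\E_\theta[\bPhi\bPhi^T]$ be the autocorrelation matrix and $\cI(\theta)=\Cov_\theta(\Phi)$ the Fisher information. We omit the argument when it is $\theta^*$. Minimality gives $H\succeq\cI\succ0$.

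\begin{assumption}[Eigenvalue bound]\label{as:eig}
$H\succeq\lambda\,\Id$, where $\lambda>0$.
\end{assumption}

\subsection{The learning task}

A \emph{model} is a tuple $(\cX,\Phi,\cR,r,d)$ that defines a minimal family and satisfies Assumption~\ref{as:stat}. Given a model and $\lambda$, an estimator $\hat\theta$ is \emph{$(\alpha,\delta)$-accurate} if
\[
\Pr\big(\|\hat\theta-\theta^*\|_2>\alpha\big)\le\delta
\]
for every $\theta^*$ satisfying Assumptions~\ref{as:par} and~\ref{as:eig}. As in \eqref{eq:ssw}, the vector $\E_U[\Phi]$ is known.

\subsection{Examples}\label{sec:examples}

The polynomial and trigonometric examples of \citet{SSW23} fit this setting. We will also use the \emph{sign model}, in which $\cX=[-1,1]^k$, $\Phi$ is the vector of signs of the coordinates, $\cR$ is the $\ell_1$ norm, and $d=1$. At $\theta=se_1$ the signs are independent, and only the first can have nonzero mean. Hence
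\begin{equation}\label{eq:sign}
A(se_1)=\log\cosh s,\qquad H(se_1)=\Id,\qquad \cI(se_1)=\mathrm{diag}(\cosh^{-2}s,1,\dots,1).
\end{equation}
Thus Assumption~\ref{as:eig} allows the Fisher information to be exponentially small in one direction.

\section{Loss function}\label{sec:loss}

We treat the normalization as an extra parameter. Let $K=\Lambda\times[-B,B]$. For $v=(\theta,c)\in K$, define
\[
q_v(x)=\exp\big(\ip{\theta}{\Phi(x)}-c\big),\qquad \ell(v)=\E_U[\log q_v]=\ip{\theta}{\E_U[\Phi]}-c .
\]
Since $|\ip{\theta}{\Phi}|\le B$ and $|A(\theta)|\le B$ on $\Lambda$, we have
\begin{equation}\label{eq:range}
W^{-1}\le q_v\le W,\qquad v^*:=(\theta^*,A(\theta^*))\in K,\qquad q_{v^*}=p .
\end{equation}

Put $f_v=\log(q_v/p)$. Then $\ip{\theta-\theta^*}{\bPhi}=f_v-(\ell(v)-\ell(v^*))$, and therefore
\begin{equation}\label{eq:split}
\|\theta-\theta^*\|_{\cI}\le\big(\E_P[f_v^2]\big)^{1/2},\qquad
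\|\theta-\theta^*\|_{H}\le\big(\E_P[f_v^2]\big)^{1/2}+|\ell(v)-\ell(v^*)| .
\end{equation}
We use a separate loss for each of the two terms on the right.

\begin{definition}[The loss functions]
Draw $y_1,\dots,y_m$ i.i.d.\ from $U$, independently of the data. Let
\[
\kappa=\frac{n\sqrt W}{Bm},\qquad h(s)=\frac1{1+\kappa\sqrt s},
\]
and define
\begin{align*}
\cS(v)&=\frac1n\sum_{i=1}^n\frac1{q_v(x_i)}+\ell(v)-1,\\
\cJ(v)&=\frac1m\sum_{j=1}^m\int_1^{q_v(y_j)}h(s)\,ds-\frac1n\sum_{i=1}^n\int_1^{q_v(x_i)}\frac{h(s)}s\,ds .
\end{align*}
\end{definition}

With $h\equiv1$, the loss $\cJ$ would be the negative Monte Carlo log-likelihood with a free normalization. The damping limits the influence of simulated points at which $q_v$ is large.

\begin{definition}[The estimator]\label{def:est}
Let $\bk=k+1+t$ and $\eta=\sqrt{2Wt/n}+33W\bk/n$.
\begin{enumerate}
\item Compute a number $\hat\ell$ within $1/n$ of $\min_K\cS$.
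\item Compute $\hat v=(\hat\theta,\hat c)\in K$ that minimizes
\[
\cJ^+(v)=\cJ(v)+\big(|\ell(v)-\hat\ell|-\eta\big)_+
\]
over $K$ to within $1/n^2$. Output $\hat\theta$.
\end{enumerate}
\end{definition}

\begin{remark}[Computation]
Both programs are convex by Proposition~\ref{prop:proper} below. The functions $h(s)$ and $h(s)/s$ have the antiderivatives
\[
\frac{2\sqrt s}\kappa-\frac2{\kappa^2}\log(1+\kappa\sqrt s)\qquad\text{and}\qquad\log s-2\log(1+\kappa\sqrt s).
\]
After $n+m$ evaluations of $\Phi$, a value or subgradient therefore costs $O((n+m)k)$ operations. Each objective varies by $O(W)$ over $K$. Given a separation oracle for $\Lambda$, the ellipsoid method reaches the stated tolerances in $O(k^2\log(nW\chi))$ iterations, where $\chi$ is the ratio of the outer to the inner Euclidean radius of $K$ \citep[Section~2.2]{Bubeck15}.
\end{remark}

\section{Analysis and Main results}\label{sec:results}

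We first relate our losses to \eqref{eq:ssw}. We then give the asymptotic guarantee, the finite sample guarantee, and the lower bounds.

\subsection{Connection with the loss $\cL_n$}

For $a,b>0$, define
\[
\Gamma_1(a,b)=\int_a^b\frac{s-a}{s^2}\,ds=\frac ab-1+\log\frac ba,\qquad
\Gamma_2(a,b)=\int_a^b\frac{(s-a)h(s)}{s}\,ds .
\]
Both are nonnegative and vanish only when $a=b$.

\begin{proposition}\label{prop:proper}
We have $\min_{c\in\R}\cS(\theta,c)=\log\cL_n(\theta)$. The functions $\cS$, $\cJ$, and $\cJ^+$ are convex, and
\begin{equation}\label{eq:pop}
\E[\cS(v)-\cS(v^*)]=\E_U[\Gamma_1(p,q_v)],\qquad
\E[\cJ(v)-\cJ(v^*)]=\E_U[\Gamma_2(p,q_v)].
\end{equation}
Hence $v^*$ is the unique minimizer of $\E[\cS]$ and of $\E[\cJ]$, and $\min_K\E[\cS]=\ell(v^*)$.
\end{proposition}

\begin{proof}
We have $\cS(v)=e^{-\ell(v)}\cL_n(\theta)+\ell(v)-1$, which is smallest when $\ell(v)=\log\cL_n(\theta)$.

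Both $\log q_v$ and $\ell(v)$ are linear in $v$, so $\cS$ and the penalty are convex. As functions of $z=\log q_v$, the two kinds of summands in $\cJ$ have derivatives $1/(e^{-z}+\kappa e^{-z/2})$ and $-h(e^z)$. Both are increasing, so $\cJ$ is convex.

The identities \eqref{eq:pop} and $\E[\cS(v^*)]=\ell(v^*)$ follow from $dP=p\,dU$. By minimality, $q_v=p$ almost everywhere only if $v=v^*$.
\end{proof}

\subsection{Consistency, Normality, and Efficiency}

\begin{theorem}\label{thm:normal}
Fix a model and let $\theta^*$ lie in the interior of $\Lambda$. Suppose that $m/n\to\infty$ and $\delta\to0$ as $n\to\infty$, at arbitrary rates. Then
\[
\sqrt n\,(\hat\theta-\theta^*)=\cI^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(\Phi(x_i)-\E_P[\Phi]\big)+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\cI^{-1}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:normal}. The next result identifies the worst case of this covariance and compares it with that of \eqref{eq:ssw}.

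\begin{proposition}\label{prop:trace}
Under Assumptions~\ref{as:par}--\ref{as:eig},
\[
\tr(\cI^{-1})\le\frac{k+\sinh^2(rd)}{\lambda}.
\]
In the sign model with $\theta^*=se_1$ and $0<s<r$, one can take $\lambda=1$, and $\tr(\cI^{-1})=k+\sinh^2s$. There, the limiting covariance of the minimizer of $\cL_n$ over $\Lambda$ has trace $k\cosh^2s$.
\end{proposition}

\begin{proof}
Let $\mu=\E_P[\bPhi]=-\Cov_P(\Phi,1/p)$, so that $H=\cI+\mu\mu^T$. With $z=\ip{\theta^*}{\Phi}$,
\begin{align*}
\lambda\tr(\cI^{-1})\le\tr(\cI^{-1}H)=k+\mu^T\cI^{-1}\mu
&\overset{(a)}{\le}k+\Var_P(1/p)\\
&=k+\E_U[e^z]\,\E_U[e^{-z}]-1\overset{(b)}{\le}k+\sinh^2(rd).
\end{align*}
Step $(a)$ uses $\ip u\mu^2\le\|u\|_{\cI}^2\Var_P(1/p)$ at $u=\cI^{-1}\mu$. Step $(b)$ uses $\E_U[e^z]\E_U[e^{-z}]\le(\E_U[\cosh z])^2$ and $|z|\le rd$.

The value of $\tr(\cI^{-1})$ in the sign model follows from \eqref{eq:sign}. By the normality theorem of \citet{SSW23}, for interior $\theta^*$ the minimizer of $\cL_n$ has limiting covariance $M_1^{-1}M_2M_1^{-1}$, where $M_j=\E_P[\bPhi\bPhi^Te^{-j\ip{\theta^*}{\bPhi}}]$. In the sign model, $M_1=\Id/\cosh s$ and $M_2=\Id$.
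\end{proof}

\subsection{Finite Sample Guarantees}

Our main theorem holds for all sample sizes.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:par} and~\ref{as:stat} hold, let $n,m\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, both of the following hold:
\begin{align}
\|\hat\theta-\theta^*\|_{\cI}&\le85\sqrt{\bk\Big(\frac{5B^2}n+\frac Wm\Big)},\label{eq:fisher}\\
\|\hat\theta-\theta^*\|_{H}&\le85\sqrt{\bk\Big(\frac{5B^2}n+\frac Wm\Big)}+\sqrt{\frac{8Wt}n}+\frac{97W\bk}n.\label{eq:auto}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:finite} and has two ingredients. First, the variance of each loss is bounded by a multiple of its excess risk (Lemma~\ref{lem:point}). Second, any random convex function with this property is uniformly bounded below, at a cost linear in the dimension (Proposition~\ref{prop:volume}). The argument needs no concentration of an empirical Hessian, which is the source of the term $k^2$ in \eqref{eq:old}.

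\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:par}--\ref{as:eig} and \eqref{eq:headline}, we have $\|\hat\theta-\theta^*\|_2\le\alpha$ with probability at least $1-\delta$. If $\cI\succeq\lambda\,\Id$, the condition on $n$ can be replaced by $n\ge CB^2(k+t)/\epsilon^2$.
\end{corollary}

\begin{proof}
We have $\bk\le2(k+t)$, $B^2\le W$, and $\epsilon\le1$. For large $C$, the right side of \eqref{eq:auto} is therefore at most $\epsilon$. Now use $\sqrt\lambda\,\|u\|_2\le\|u\|_H$. The second claim follows from \eqref{eq:fisher} in the same way.
\end{proof}

\begin{remark}[Sparse parameters]
Suppose that $\theta^*$ has at most $s$ nonzero entries, and restrict both minimizations to such vectors. Then Theorem~\ref{thm:finite} holds with $\bk=2s+1+\log\binom ks+t$, also in the definition of $\eta$. To see this, fix a set $S$ of $s$ coordinates. Apply Proposition~\ref{prop:volume}, with $t+\log\binom ks$ in place of $t$, to the section of $K$ on which $\theta$ is supported in $S\cup\mathrm{supp}(\theta^*)$. After a union bound over $S$, the proof is unchanged. For constant $s$, the sample size is logarithmic in $k$ and the number of convex programs is polynomial.
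\end{remark}

\subsection{Lower Bounds}

In the next two theorems, $k\ge3$, $B\ge1$, $\delta\in(0,1/8]$, and $\alpha,\lambda>0$ are arbitrary, subject to $\epsilon=\alpha\sqrt\lambda\le c_0$.

\begin{theorem}\label{thm:lower}
There is a model with $k$ parameters and $rd=B$ on which every $(\alpha,\delta)$-accurate estimator requires
\[
n\ge c_0\bigg(\frac{B^2k+W\log(1/\delta)}{\epsilon^2}+\frac{Wk}{\epsilon\log^2k}\bigg).
\]
If $W\ge C\log^2k$, the factor $\log^2k$ in the denominator can be replaced by $\log k$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It places no limit on computation. The sample size in \eqref{eq:headline} is thus optimal up to a universal constant whenever $\epsilon\lesssim B^2/W+t/k$, and up to $O(\log^2k)$ otherwise.

A \emph{black-box} estimator knows $\cX,\cR,r,d,\lambda$, and $\E_U[\Phi]$. It receives the $n$ pairs $(x_i,\Phi(x_i))$ and may evaluate $\Phi$ at $m$ further points, chosen adaptively. It has no other access to $\Phi$. Both our estimator and the minimizer of \eqref{eq:ssw} are of this kind.

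\begin{theorem}\label{thm:queries}
A black-box estimator that is $(\alpha,\delta)$-accurate on every model with $k$ parameters and $rd=B$ requires
\[
n+m\ge c_0\,\frac{W(k+\log(1/\delta))}{\epsilon^2}.
\]
This remains true if accuracy is required only when $\cI\succeq\lambda\,\Id$.
\end{theorem}

The proof is in Appendix~\ref{app:queries}. Together with Corollary~\ref{cor:main}, it shows that a lower bound on the Fisher information removes the exponential factor from the sample size but not from the computation.

\section{Conclusion and Remarks}\label{sec:conclusion}

\noindent{\bf Conclusion.}
We have determined the sample complexity of learning bounded exponential families up to a factor $\log^2k$ in one term, and the black-box evaluation complexity up to a constant. A single convex procedure attains both bounds.

\medskip\noindent{\bf Computational and asymptotic efficiency.}
If the cost may be polynomial in $e^{rd}$, as it is in \citet{SSW23}, the two kinds of efficiency are compatible by Theorem~\ref{thm:normal}. If the cost must be polynomial in $rd$, Theorem~\ref{thm:queries} rules out every accurate black-box estimator. It does not rule out methods that use an explicit description of $\Phi$.

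\medskip\noindent{\bf What remains open.}
We have not closed the logarithmic gap in the term $Wk/\epsilon$. Also, our lower bounds are worst-case over models with given $k$, $B$, and $\epsilon$. A particular norm or statistic, or a bound on $\phi_{\max}^2/\lambda$, may permit a smaller sample size.

\appendix
\section*{Appendix}

\section{A uniform lower bound for random convex functions}

This appendix turns a variance bound at each point into a bound that holds at all points simultaneously.

\begin{proposition}\label{prop:volume}
Let $K\subset\R^D$ be compact and convex with nonempty interior, and let $v^*\in K$. Let $\hat G$ be a random continuous convex function on $K$ whose mean $G$ satisfies $G(v^*)=0$. Let $Q$ be a positive semidefinite quadratic form with $Q(v-v^*)\le G(v)$ on $K$. Suppose there is $\rho>0$ such that, for each $v\in K$,
\[
\hat G(v)-G(v)=\sum_i\big(Z_i-\E[Z_i]\big)
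\]
for finitely many independent variables $Z_i=Z_i(v)$ satisfying
\[
|Z_i|\le\rho\qquad\text{and}\qquad\sum_i\E[Z_i^2]\le2\rho\,G(v).
\]
Then, for any $t>0$, with probability at least $1-2e^{-t}$,
\[
\hat G(v)\ge\tfrac1{16}Q(v-v^*)-32\rho(D+t)\qquad\text{for all }v\in K .
\]
\end{proposition}

\begin{proof}
Translate so that $v^*=0$, and let $\beta=1/(8\rho)$. We have $e^z\le1+z+z^2$ for $|z|\le1$. Hence, for $|s|\le\beta$ and each $v$,
\begin{equation}\label{eq:mgf}
\log\E\big[e^{s(\hat G(v)-G(v))}\big]\le s^2\sum_i\E[Z_i^2]\le\tfrac14|s|\,G(v).
\end{equation}
Let $V(s)=\int_Ke^{-sG(v)}dv$. Since $K/2\subset K$ and $G(v/2)\le G(v)/2$,
\begin{equation}\label{eq:doubling}
V(\beta)\ge2^{-D}\int_Ke^{-\beta G(v/2)}dv\ge2^{-D}V(\beta/2).
\end{equation}

Define the random integrals
\[
X=\int_Ke^{-\beta\hat G+\beta Q/4},\qquad Y=\int_Ke^{\beta\hat G/2+\beta Q/16-2\beta G}.
\]
By \eqref{eq:mgf} and $0\le Q\le G$, we have $\E[X]\le V(\beta/2)$ and $\E[Y]\le V(\beta)$. Markov's inequality and \eqref{eq:doubling} show that, with probability at least $1-2e^{-t}$,
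\begin{equation}\label{eq:event}
X\le2^De^tV(\beta)\qquad\text{and}\qquad Y\le e^tV(\beta).
\end{equation}

Assume \eqref{eq:event} and take any $w\in K$. From $Q(w)\le2Q(w+v)+2Q(v)$ we get $Q(\frac{w+v}2)\ge\frac18Q(w)-\frac14Q(v)$. With $T=\hat G(w)-Q(w)/16$,
\begin{align*}
X&\overset{(a)}{\ge}2^{-D}\int_K\exp\Big(-\beta\hat G\big(\tfrac{w+v}2\big)+\tfrac\beta4Q\big(\tfrac{w+v}2\big)\Big)dv\\
&\overset{(b)}{\ge}2^{-D}e^{-\beta T/2}\int_Ke^{-\beta\hat G/2-\beta Q/16}
\ \overset{(c)}{\ge}\ 2^{-D}e^{-\beta T/2}\,\frac{V(\beta)^2}{Y}.
\end{align*}
Step $(a)$ restricts the integral to $(w+K)/2\subset K$. Step $(b)$ uses the convexity of $\hat G$ and the inequality for $Q$. Step $(c)$ is the Cauchy--Schwarz inequality.

By \eqref{eq:event}, $e^{-\beta T/2}\le4^De^{2t}$. Therefore $T\ge-4(D+t)/\beta=-32\rho(D+t)$.
\end{proof}

\section{Variance and curvature of the loss functions}

This appendix supplies the hypotheses of Proposition~\ref{prop:volume} for $\cS$ and $\cJ$.

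\begin{lemma}\label{lem:point}
For all $a,b\in[W^{-1},W]$,
\begin{align}
a\,(1/b-1/a)^2&\le2W\,\Gamma_1(a,b),\label{eq:p1}\\
\Big(\int_a^bh(s)\,ds\Big)^2&\le\frac{4\sqrt W}\kappa\,\Gamma_2(a,b),\label{eq:p2}\\
a\Big(\int_a^b\frac{h(s)}s\,ds\Big)^2&\le10B\,\Gamma_2(a,b),\label{eq:p3}\\
a\log^2(b/a)&\le2\big(5B+\kappa\sqrt W\big)\,\Gamma_2(a,b).\label{eq:p4}
\end{align}
\end{lemma}

\begin{proof}
Let $J$ be the interval with endpoints $a$ and $b$. Then
\[
\Gamma_1(a,b)=\int_J\frac{|s-a|}{s^2}\,ds,\qquad\Gamma_2(a,b)=\int_J\frac{|s-a|\,h(s)}s\,ds.
\]
Every continuous $\varphi\ge0$ satisfies
\begin{equation}\label{eq:square}
\Big(\int_a^b\varphi\Big)^2=2\int_J\varphi(s)\Big|\int_a^s\varphi\Big|\,ds .
\end{equation}

For \eqref{eq:p1}, apply \eqref{eq:square} with $\varphi(s)=s^{-2}$, and use $a|\int_a^s\varphi|=|s-a|/s\le W|s-a|$.

For \eqref{eq:p2}, take $\varphi=h$. Since $h(s)\le1/(\kappa\sqrt s)$,
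\[
\Big|\int_a^sh\Big|\le\frac2\kappa\big|\sqrt s-\sqrt a\big|\le\frac{2|s-a|}{\kappa\sqrt s}\le\frac{2\sqrt W}\kappa\cdot\frac{|s-a|}s .
\]

For the other two bounds, let $z=\log(s/a)$, so that $|z|\le4B$. The elementary inequalities $|z|\le(1+|z|)|e^z-1|$ and $|z|\le2\sinh(|z|/2)$ give
\begin{equation}\label{eq:logs}
a|z|\le5B|s-a|\qquad\text{and}\qquad\sqrt{as}\,|z|\le|s-a| .
\end{equation}
For \eqref{eq:p3}, take $\varphi(s)=h(s)/s$, and use $a|\int_a^s\varphi|\le a|z|\le5B|s-a|$. For \eqref{eq:p4}, take $\varphi(s)=1/s$, and note that \eqref{eq:logs} implies
\[
a|z|=h(s)\big(a|z|+\kappa\sqrt a\,\sqrt{as}\,|z|\big)\le\big(5B+\kappa\sqrt W\big)\,|s-a|\,h(s).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We first bound the error of $\hat\ell$, and then that of $\hat v$.

\begin{lemma}\label{lem:anchor}
For every $t>0$, with probability at least $1-4e^{-t}$,
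\[
|\hat\ell-\ell(v^*)|\le\sqrt{\frac{2Wt}n}+\frac{33W(k+1+t)}n .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:volume} with $D=k+1$, $\hat G=\cS-\cS(v^*)$, $Q=0$, and
\[
Z_i=\frac1n\Big(\frac1{q_v(x_i)}-\frac1{p(x_i)}\Big).
\]
By \eqref{eq:range}, \eqref{eq:pop}, and \eqref{eq:p1}, its hypotheses hold with $\rho=W/n$. So with probability at least $1-2e^{-t}$,
\[
0\le\cS(v^*)-\min_K\cS\le32W(k+1+t)/n .
\]

Next, $\cS(v^*)-\ell(v^*)$ is the average of the i.i.d.\ variables $1/p(x_i)-1$. They have mean zero, absolute value at most $W$, and variance at most $\E_U[1/p]\le W$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|\cS(v^*)-\ell(v^*)|\le\sqrt{2Wt/n}+Wt/n .
\]
Add the two bounds and the tolerance $1/n$, and use $Wt+1\le W(k+1+t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\hat G=\cJ-\cJ(v^*)$, whose mean is $G(v)=\E_U[\Gamma_2(p,q_v)]$. For fixed $v$, it is the sum of the $m+n$ independent variables
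\[
\frac1m\int_{p(y_j)}^{q_v(y_j)}h(s)\,ds\qquad\text{and}\qquad-\frac1n\int_{p(x_i)}^{q_v(x_i)}\frac{h(s)}s\,ds .
\]
By \eqref{eq:range}, those of the first kind are at most $2\sqrt W/(\kappa m)=2B/n$ in absolute value, and those of the second kind are at most $4B/n$. By \eqref{eq:p2} and \eqref{eq:p3}, their second moments sum to at most
\[
\Big(\frac{4\sqrt W}{\kappa m}+\frac{10B}n\Big)G(v)=\frac{14B}n\,G(v).
\]
We may therefore take $\rho=7B/n$. Since $f_v$ is linear in $v-v^*$, the expression
\[
Q(v-v^*)=\frac{\E_P[f_v^2]}{2(5B+\kappa\sqrt W)}
\]
is a positive semidefinite quadratic form. It is at most $G(v)$ by \eqref{eq:p4}.

With probability at least $1-6e^{-t}=1-\delta$, the conclusions of Proposition~\ref{prop:volume} and Lemma~\ref{lem:anchor} both hold. This is a union bound, so the two stages may share the data. On this event the penalty vanishes at $v^*$, and
\begin{align*}
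\tfrac1{16}Q(\hat v-v^*)+\big(|\ell(\hat v)-\hat\ell|-\eta\big)_+
&\overset{(a)}{\le}\cJ^+(\hat v)-\cJ^+(v^*)+\frac{224B\bk}n
\overset{(b)}{\le}\frac{225B\bk}n .
\end{align*}
Step $(a)$ is Proposition~\ref{prop:volume}, and step $(b)$ uses the tolerance $1/n^2$.

Both terms on the left are nonnegative, so each is at most $225B\bk/n$. Since $\kappa\sqrt W=nW/(Bm)$, the first gives
\[
\E_P[f_{\hat v}^2]\le32\Big(5B+\frac{nW}{Bm}\Big)\frac{225B\bk}n=7200\,\bk\Big(\frac{5B^2}n+\frac Wm\Big).
\]
Since $225B\le31W$ for $B\ge1$, the second gives
\[
|\ell(\hat v)-\ell(v^*)|\le2\eta+\frac{225B\bk}n\le\sqrt{\frac{8Wt}n}+\frac{97W\bk}n .
\]
Substituting these two bounds into \eqref{eq:split} proves \eqref{eq:fisher} and \eqref{eq:auto}.
\end{proof}

\section{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

We expand the objective around $v^*$ and use the convexity argument of \citet{HP93}.

\begin{proof}
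The point $v^*$ is interior to $K$, because $|A(\theta^*)|\le\cR(\theta^*)d<B$. Let $\psi=(\Phi,-1)$, which is bounded, and put
\[
\Sigma=\E_P[\psi\psi^T],\qquad\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(x_i)-\E_P[\psi]\big).
\]
Minimality gives $\Sigma\succ0$. Since $m/n\to\infty$, we have $\kappa\to0$. So $z\mapsto h(e^z)$ tends to $1$, and its first two derivatives tend to $0$, uniformly on $[-2B,2B]$.

The gradient at $v^*$ is
\[
\nabla\cJ(v^*)=\frac1m\sum_j\big(p\,h(p)\,\psi\big)(y_j)-\frac1n\sum_i\big(h(p)\,\psi\big)(x_i).
\]
The two averages have the same mean. The first has variance $O(1/m)=o(1/n)$. Replacing $h(p)$ by $1$ in the centered second average changes it by a term of variance $o(1/n)$. Hence $\sqrt n\,\nabla\cJ(v^*)=-\xi_n+o_P(1)$. By the law of large numbers, $\nabla^2\cJ(v^*)\to\E_U[p\,\psi\psi^T]=\Sigma$ in probability. The third derivatives of $\cJ$ are uniformly bounded on $K$.

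Lemma~\ref{lem:anchor} gives $\hat\ell-\ell(v^*)=O_P(n^{-1/2})$, whereas $\sqrt n\,\eta\to\infty$ because $\delta\to0$. For each fixed $R$, the penalty therefore vanishes on the ball of radius $R/\sqrt n$ around $v^*$ with probability tending to one. Consequently, uniformly over $\|w\|_2\le R$,
\[
F_n(w):=n\big[\cJ^+(v^*+w/\sqrt n)-\cJ^+(v^*)\big]=-\ip{\xi_n}w+\tfrac12\|w\|_\Sigma^2+o_P(1).
\]

Let $w_n=\Sigma^{-1}\xi_n=O_P(1)$ and fix $a>0$. On the set $\|w-w_n\|_\Sigma=a$, we have $F_n(w)-F_n(w_n)\ge a^2/2-o_P(1)$. By convexity, with probability tending to one, $F_n(w)-F_n(w_n)\ge a^2/4$ at every feasible $w$ with $\|w-w_n\|_\Sigma\ge a$. Since $\sqrt n(\hat v-v^*)$ minimizes $F_n$ to within $1/n$, it equals $w_n+o_P(1)$.

Finally, the last coordinate of $\xi_n$ is zero, and the upper left $k\times k$ block of $\Sigma^{-1}$ is $\cI^{-1}$ by the Schur complement formula. The central limit theorem completes the proof.
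\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct one model for each of the three terms. Replacing $(\theta,\Phi,r,d)$ by $(\theta/a,a\Phi,r/a,ad)$ preserves $rd$ and $\alpha\sqrt\lambda$. In this appendix and the next, we may therefore choose $\lambda$ freely, provided that $\alpha=\epsilon/\sqrt\lambda$.

\subsection{Supporting lemmas}

The first lemma collects two standard testing bounds.

\begin{lemma}\label{lem:test}
\emph{(i)} If a test between laws $P_0$ and $P_1$ errs with probability at most $\delta$ under each, then $\mathrm{KL}(P_0\|P_1)\ge\log(1/(4\delta))$.

\emph{(ii)} Let $P_\omega$, $\omega\in\{0,1\}^s$, be laws with $\mathrm{TV}(P_\omega,P_{\omega'})\le1/4$ whenever $\omega$ and $\omega'$ differ in one bit. For uniform $\omega$, every estimator of $\omega$ gets more than $s/4$ bits wrong with probability at least $1/6$.
\end{lemma}

\begin{proof}
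Part (i) is the Bretagnolle--Huber bound, which says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Chapter~2]{Tsy09}.

Part (ii) is Assouad's argument. Each bit is wrong with probability at least $(1-1/4)/2=3/8$. So the number $N$ of wrong bits satisfies $3s/8\le\E[N]\le s/4+(3s/4)\Pr(N>s/4)$.
\end{proof}

The second lemma lets us choose the quadratic form in which the error is measured.

\begin{lemma}\label{lem:coords}
Given a model and a matrix $M_0\succeq0$, there is an invertible linear reparameterization $\theta\mapsto\theta'$ that preserves $r$ and $d$ and has the following properties. If $H(\theta)\succeq M_0$, the new autocorrelation matrix at $\theta'$ is at least $\Id$, and likewise for $\cI$. If $\|\hat\theta'-\theta'\|_2\le\epsilon$, then $\|\hat\theta-\theta\|_{M_0}^2\le2\epsilon^2$.
\end{lemma}

\begin{proof}
For $\theta\in\Lambda$, we have $H(\theta)\succeq\cI(\theta)\succeq W^{-1}\Cov_U(\Phi)\succeq\zeta\,\Id$ for some $\zeta>0$. Let $M=(M_0+\zeta\,\Id)/2$. Take $\theta'=M^{1/2}\theta$, the statistic $M^{-1/2}\Phi$, and the norm $\cR(M^{-1/2}\,\cdot\,)$. If $H(\theta)\succeq M_0$, then $H(\theta)\succeq M$, and likewise for $\cI$. The last claim follows from $M_0\preceq2M$.
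\end{proof}

The third lemma gives an explicit version of the moment-matching priors of \citet{WY16}.

\begin{lemma}\label{lem:moments}
Let $L\ge1$ be an integer and let $R=144L^2$. There are random variables $u_+,u_-\in[1,R]$ such that $\E[\log u_-]-\E[\log u_+]\ge1/3$ and, whenever $0<\tau R\le L/(4e)$, the Poisson mixtures with means $\tau u_+$ and $\tau u_-$ are within TV distance $2^{-L}$.
\end{lemma}

\begin{proof}
Let $b=1-1/(6L)$ and $u(z)=(1+b^2-2b\cos z)/(1-b)^2\in[1,R]$. Then
\[
\log u(z)=-2\log(1-b)-2\sum_{j\ge1}\frac{b^j}j\cos(jz).
\]
The Fej\'er kernel $F(z)=\sum_{|j|<L}(1-|j|/L)\cos(jz)$ is nonnegative, and
\[
F(z)\cos(2Lz)=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\cos\big((2L+j)z\big)
\]
contains only frequencies above $L$. So $F(z)(1\pm\cos(2Lz))/(2\pi)$ are probability densities on $[0,2\pi]$. Let $u_\pm$ be $u(z)$ under these densities. Their first $L$ moments agree, because $u^l$ is a trigonometric polynomial of degree $l$. Since $b^{3L}\ge1/2$,
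\[
\E[\log u_-]-\E[\log u_+]=2\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\frac{b^{2L+j}}{2L+j}\ge\frac{2Lb^{3L}}{3L}\ge\frac13 .
\]

The Poisson mixtures give the integer $j$ the probabilities
\[
\sum_{l\ge j}\frac{(-1)^{l-j}}{j!\,(l-j)!}\,\E[(\tau u_\pm)^l].
\]
Their $\ell_1$ distance is therefore at most
\[
\sum_{l>L}\frac{(2\tau R)^l}{l!}\le\sum_{l>L}\Big(\frac{2e\tau R}l\Big)^l\le2^{-L}.\qedhere
\]
\end{proof}

\subsection{The term $B^2k/\epsilon^2$}

Let $\cX=[0,1]$, and take $2k$ disjoint intervals $S_j^\pm$ of length $\sigma<1/(2k)$. Let $\Phi_j=\mathbf 1_{S_j^+}-\mathbf 1_{S_j^-}$, let $\cR$ be the $\ell_\infty$ norm, and let $r=B$ and $d=1$. This is a model with $\E_U[\Phi]=0$.

For every $\theta\in\{-B,B\}^k$, each set $S_j^+\cup S_j^-$ has probability
\[
\mu=\frac{2\sigma\cosh B}{1-2k\sigma+2k\sigma\cosh B},
\]
and $H(\theta)=\mu\,\Id$. As $\sigma$ varies, $\mu$ takes every value in $(0,1/k)$. Choose $\lambda=\mu=4\epsilon^2/(B^2k)$, so that $\alpha^2=B^2k/4$.

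Changing one sign of $\theta$ moves the law of the sample by at most $n\mu$ in TV. Each wrong sign in $\hat\theta$ contributes at least $B^2$ to the squared error. If $n\mu\le1/4$, Lemma~\ref{lem:test}(ii) shows that the error exceeds $\alpha$ with probability at least $1/6>\delta$. Hence
\begin{equation}\label{eq:lb1}
n\ge\frac{B^2k}{16\epsilon^2}.
\end{equation}

\subsection{The term $W\log(1/\delta)/\epsilon^2$}

Use the sign model with $r=B$, $\lambda=1$, and $\alpha=\epsilon\le1/9$. By \eqref{eq:sign}, both $Be_1$ and $(B-3\epsilon)e_1$ satisfy Assumption~\ref{as:eig}. An accurate estimator distinguishes them with error probability at most $\delta$.

Since $(\log\cosh)''(s)\le4e^{-2s}$, the KL divergence per sample is at most
\[
\tfrac12(3\epsilon)^2\cdot4e^{6\epsilon}/W\le36\epsilon^2/W.
\]
By Lemma~\ref{lem:test}(i) and $\delta\le1/8$,
\begin{equation}\label{eq:lb2}
n\ge\frac{W\log(1/(4\delta))}{36\epsilon^2}\ge\frac{W\log(1/\delta)}{108\epsilon^2}.
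\end{equation}

\subsection{The term $Wk/\epsilon$}

Let $s=k-1$, $L=\lceil\log_2(10k)\rceil$, and $R=144L^2$. Fix a universal $k_0$ such that $144\log^2R\le s/10$ for all $k\ge k_0$. In this subsection, assume that $k\ge k_0$, $W\ge R$, and $\epsilon\le1/96$.

\medskip\noindent{\bf The model and the priors.}
In $[0,1]$, take disjoint intervals $S_0$ of length $1/2$ and $S_1,\dots,S_s$ of length $\sigma=24\epsilon/s$. Let $\Phi_j=\mathbf 1_{S_j}$ for $0\le j\le s$, let $\cR$ be the $\ell_\infty$ norm, and let $r=B$ and $d=1$. The family is minimal, since the intervals leave a set of positive length uncovered.

Define two priors by
\[
\theta_0=B,\qquad\theta_j=-B+\log u_j\quad(1\le j\le s),
\]
where the $u_j$ are i.i.d.\ copies of $u_+$ under the first prior and of $u_-$ under the second. Both priors are supported in $\Lambda$, because $R\le W$.

\medskip\noindent{\bf An accurate estimator distinguishes the priors.}
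The density $p_\theta$ is largest on $S_0$, so $P_\theta(S_0)\ge1/2$. On $S_0$, the vector $\bPhi$ equals $a=(1/2,-\sigma,\dots,-\sigma)$. Thus $H(\theta)\succeq M_0:=aa^T/2$.

Pass to the model of Lemma~\ref{lem:coords}, with $\lambda=1$. An accurate estimator for that model determines $\ip a\theta$ to within $2\epsilon$ with probability at least $7/8$. Now
\[
\ip a\theta=\frac B2+24\epsilon B-24\epsilon T,\qquad T=\frac1s\sum_{j=1}^s\log u_j,
\]
so it determines $T$ to within $1/12$. By Chebyshev's inequality and the choice of $k_0$, we have $|T-\E[T]|<1/12$ with probability at least $9/10$ under each prior. The two means differ by at least $1/3$. We obtain a test that errs with probability at most $1/8+1/10$ under each prior.

\medskip\noindent{\bf Few samples cannot distinguish the priors.}
Consider a Poisson process on $[0,1]$ with intensity $100n\,e^{\ip\theta\Phi-B}$. Given their number, its points are i.i.d.\ from $P_\theta$. The expected number is at least $50n$, so by Chebyshev's inequality there are fewer than $n$ points with probability at most $1/48$.

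Applying the test to $n$ of the points gives an error probability of at most $1/8+1/10+1/48<1/4$ under each prior. The two laws of the process are therefore more than $1/2$ apart in TV.

The counts in $S_0,\dots,S_s$ and in the uncovered set are sufficient, and they are independent under each prior. Only the counts in $S_1,\dots,S_s$ have different laws under the two priors. These are Poisson mixtures with means $\tau u_\pm$, where $\tau=100n\sigma/W$.

If $\tau R\le L/(4e)$, Lemma~\ref{lem:moments} bounds the TV distance by $s2^{-L}\le1/10$, a contradiction. Hence
\begin{equation}\label{eq:lb3}
n\ge\frac{WL}{400e\,\sigma R}\ge\frac{Wk}{C\epsilon\log k}.
\end{equation}

\subsection{Combining the bounds}

If $k\ge k_0$ and $W\ge144L^2$, choose the model that gives the largest of \eqref{eq:lb1}, \eqref{eq:lb2}, and \eqref{eq:lb3}. This proves the theorem with $\log k$ in the denominator.

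If $k<k_0$, then $Wk/\epsilon$ is at most a constant times the bound \eqref{eq:lb2}, and the same conclusion follows.

If $W<144L^2$, then $Wk/(\epsilon\log^2k)\le Ck/\epsilon$, which is at most a constant times the bound \eqref{eq:lb1}. This proves the theorem in all cases. \qed

\section{Proof of Theorem~\ref{thm:queries}}\label{app:queries}

We change $\theta$ and the law of $\Phi$ under $U$ together, in such a way that the two changes nearly cancel in the data.

\medskip\noindent{\bf The models.}
Index the coordinates by $0,\dots,k-1$, and let $s=\lfloor(k-1)/2\rfloor\ge k/4$. For $\omega\in\{0,1\}^s$, put $z_{2i-1}=\omega_i$ and $z_{2i}=1-\omega_i$ for $1\le i\le s$. If $k$ is even, put $z_{k-1}=0$.

Choose a rational $\sigma\in[\frac1{16kW},\frac1{8kW}]$, and choose $\tau\in[100\epsilon,200\epsilon]$ with $e^\tau$ rational. For small $c_0$ we have $e^\tau\le2$. Define a law $\nu_\omega$ on $\{e_0,\pm e_1,\dots,\pm e_{k-1}\}$ by
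\[
\nu_\omega(e_j)=\nu_\omega(-e_j)=\sigma e^{\tau z_j}\qquad(j\ge1),
\]
with the remaining mass on $e_0$. That mass is at least $1/2$ and does not depend on $\omega$.

Let $N$ be a multiple of the denominators of these probabilities, and cut $\cX=[0,1]$ into $N$ equal cells. Let $\Phi$ be constant on each cell, with values assigned uniformly at random subject to having frequencies $\nu_\omega$. Take the $\ell_\infty$ norm, $r=B$, and $d=1$. Every assignment gives a model, and $\E_U[\Phi]=\nu_\omega(e_0)e_0$ is the same for all of them. Set
\[
\theta_0=-B,\qquad\theta_j=B-\tau z_j\quad(j\ge1).
\]

The law $\pi_\omega$ of $\Phi$ under $P_\theta$ is
\[
\pi_\omega(e_0)=\frac{\nu_\omega(e_0)}Z,\qquad\pi_\omega(e_j)=\frac{\sigma W}Z,\qquad\pi_\omega(-e_j)=\frac{\sigma e^{2\tau z_j}}Z,
\]
where $Z\in[1,2]$ does not depend on $\omega$.

\medskip\noindent{\bf An accurate estimator recovers most of $\omega$.}
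We have $\pi_\omega(e_0)\ge1/4$ and $\pi_\omega(e_j)\ge1/(32k)$. Writing a variance as a sum over pairs of values gives
\[
\|u\|_{\cI}^2\ge\sum_{j\ge1}\pi_\omega(e_0)\pi_\omega(e_j)(u_j-u_0)^2\ge\frac1{256k}\sum_{i=1}^s(u_{2i-1}-u_{2i})^2=:\|u\|_{M_0}^2 .
\]
Apply Lemma~\ref{lem:coords}, and take $\lambda=1$. The matrix $\Cov_U(\Phi)$ depends only on $\omega$, so one reparameterization serves for all $\omega$, all $N$, and all assignments. After it, the Fisher information at the true parameter is at least $\Id$.

With probability at least $1-\delta$, an accurate estimator therefore has $\|\hat\theta-\theta\|_{M_0}^2\le2\epsilon^2$. The bit $\omega_i$ determines the sign of $\theta_{2i-1}-\theta_{2i}=\pm\tau$. Reading the bits from the corresponding signs of $\hat\theta$ makes at most $512k\epsilon^2/\tau^2<s/4$ errors.

\medskip\noindent{\bf Queries act as independent draws.}
Fix $n$ and $m$, and let $N\to\infty$. With probability $1-o(1)$, the samples fall in distinct cells. Given this event and the observed values of $\Phi$, these cells are uniformly distributed.

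A query in a cell already seen gives no new information. A query in a new cell returns a draw without replacement from the remaining values. Its conditional law is within $O((n+m)/N)$ of $\nu_\omega$ in TV.

So, up to TV error $o(1)$, the whole interaction can be simulated without knowledge of $\omega$ from one draw of
\[
\Pi_\omega=\pi_\omega^{\otimes n}\otimes\nu_\omega^{\otimes m}.
\]
From such a draw, we can thus recover $\omega$ with fewer than $s/4$ errors, with probability at least $1-\delta-o(1)$.

\medskip\noindent{\bf The information bound.}
Suppose that $\omega$ and $\omega'$ differ in $l$ bits. Each differing bit exchanges the masses of two coordinates, so
\[
\mathrm{KL}(\nu_\omega\|\nu_{\omega'})=2l\sigma\tau(e^\tau-1),\qquad
\mathrm{KL}(\pi_\omega\|\pi_{\omega'})=2l\sigma\tau(e^{2\tau}-1)/Z .
\]
Both are at most $12l\sigma\tau^2$. Therefore
\[
\mathrm{KL}(\Pi_\omega\|\Pi_{\omega'})\le12(n+m)\,l\sigma\tau^2\le\frac{C(n+m)\,l\,\epsilon^2}{kW}.
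\]

First take $l=1$. If the right side were at most $1/8$, Pinsker's inequality would give $\mathrm{TV}\le1/4$. Lemma~\ref{lem:test}(ii) would then contradict $\delta\le1/8$. Hence $n+m\ge kW/(8C\epsilon^2)$.

Next take $l=s$. A majority vote over the recovered bits distinguishes $(0,\dots,0)$ from $(1,\dots,1)$. Lemma~\ref{lem:test}(i), in the limit $N\to\infty$, gives $n+m\ge W\log(1/(4\delta))/(C\epsilon^2)$.

Averaging the two bounds proves the theorem. \qed

\end{document}
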